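\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title[A worst-case optimal weighted Tikhonov method]{A worst-case optimal weighted Tikhonov regularization method for equations of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear equations of the first kind in Hilbert spaces, with deterministic noise bounded by a known level $\delta$. For every individual solution, the filter $\min\{1,\mu^2/\alpha\}$ with its best parameter has the smallest worst-case error among all filters. With an explicit a posteriori rule, its error never exceeds this minimum evaluated at the noise level $2\delta$. Among all methods, linear or not, that recover the zero solution exactly, the resulting method has the smallest worst-case error on all spectral source sets at once and at every noise level. We also characterize the attainable oracle inequalities of a natural quadratic type, and show that a method with the corresponding error bound exists for nonlinear equations satisfying a conditional stability estimate.
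\end{abstract}

\maketitle

\section{Introduction}

Equations of the first kind $Kx=y$ arise in geophysics, imaging and many other fields. They are commonly solved by damping the small singular values of $K$ with a filter. Tikhonov's filter oversmooths and saturates, and many replacements have been proposed. Klann and Ramlau \cite{KR} and Hochstenbach and Reichel \cite{HR} used fractional powers. Huckle and Sedlacek \cite{HS} used weights that depend on $K$. Bianchi et al.\ \cite{BBDS,BD} iterated these methods, and Pang and Wang \cite{PW} combined all three devices, obtaining the optimal order up to $\delta^{2m/(2m+1)}$ in $m$ steps. Fuhry and Reichel \cite{FR} arrived at the filter $\min\{1,\mu^2/\alpha\}$ through a matrix nearness problem, and Noschese and Reichel \cite{NR} compared it numerically with several variants. Order optimality cannot rank these methods. It leaves open whether one filter is the best, and how well any method can do when the smoothness of $x$ is unknown.

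Exact answers are known when a source set containing $x$ is given in advance. Melkman and Micchelli \cite{MM} showed that a Tikhonov-type method is then minimax; see also Foucart and Liao \cite{FL}. Vainikko \cite{V}, Schr\"oter and Tautenhahn \cite{ST} and Tautenhahn \cite{T98} found a priori parameters that make particular filters, the one above among them, minimax on a given source set. The known a posteriori results are weaker. The rules of \cite{MP,RH,T04} are optimal up to constants. The classical discrepancy principle gives the bound $(2\delta)^{\sigma/(\sigma+1)}E^{1/(\sigma+1)}$ for solutions of smoothness $\sigma$ and size $E$, but only in a range fixed by the penalty, which is $\sigma\le1$ for Tikhonov's method; see \cite{NST} for estimates of this type. In Gaussian white noise, Efromovich and Pinsker \cite{EP} achieved asymptotically exact adaptation. We know of no method for bounded noise that was shown to be exactly optimal for all source conditions at once.

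Our goal is to give such a method. Let $K$ be a bounded linear operator between Hilbert spaces, and let the noise have norm at most $\delta$, with $\delta$ known. We prove the following.
\begin{enumerate}
\item For each $x$, the least worst-case error over all filters is an explicit number $\omega(x,\delta)$. It is attained by $\min\{1,\mu^2/\alpha\}$ with a suitable $\alpha\in(0,\infty]$. If $\|Kx\|>\delta$, every optimal filter has this form on the spectral support of $x$ (Theorem~\ref{thm:filter}).
\item One scalar equation for $\alpha$, with no tuning constant, gives an error of at most $\omega(x,2\delta)$ for every $x$ (Theorem~\ref{thm:main}).
\item No method that is exact at $x=0$ has a smaller worst-case error than this one on any spectral source set, at any noise level. The method is within a factor $2$ of the best filter for each $x$, and no method achieves a smaller factor (Theorem~\ref{thm:sharp}). If the range of $K$ is not closed, the Landweber iteration and the method of \cite{PW} with fixed exponents achieve no finite factor (Proposition~\ref{prop:fail}).
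\item A one-parameter family of rules attains every attainable oracle inequality of the form \eqref{eq:oracle} (Theorem~\ref{thm:frontier}).
\item A method with the corresponding bound exists for nonlinear equations with data in a metric space, under a conditional stability estimate (Theorem~\ref{thm:chain} and Corollary~\ref{cor:nonlinear}).
\end{enumerate}

Section~\ref{sec2} fixes the notation and computes $\omega$. Section~\ref{sec3} contains the method and the proofs. Section~\ref{sec4} evaluates the optimal errors in closed form for the test problem of \cite{PW}, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Fredholm integral equation of the first kind}
The model problem is
\[
\int_a^b k(s,t)x(t)\,dt=y(s).
\]
We write it as $Kx=y$, where $K:X\to Y$ is a bounded linear operator between nonzero separable real Hilbert spaces. Compactness is not needed. We assume throughout that $K$ is injective with dense range. For any nonzero $K$ this is arranged by restricting to $N(K)^\perp$ and projecting the data onto $\overline{R(K)}$, which does not increase the noise. The data are
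\[
z=Kx+\eta,\qquad \|\eta\|\le\delta,\qquad \delta>0 .
\]

By the polar decomposition and the spectral theorem, we may identify $X$ and $Y$ isometrically with one space $L^2(\Omega)$, so that $K$ is multiplication by a function $\mu$ with $0<\mu\le\|K\|$. We put $\lambda=\mu^2$. Unmarked integrals are over $\Omega$, and pointwise relations hold almost everywhere. For compact $K$ with singular system $(\mu_j,x_j,y_j)$, the integrals are sums over $j$. A number $a$ lies in $\spec(K^*K)$ if and only if every set $\{|\lambda-a|<\epsilon\}$ supports a nonzero element of $L^2(\Omega)$.

\subsection{Filter methods and the worst-case error}
A \emph{filter} is a real Borel function $q$ of $\mu$ such that $q/\mu$ is bounded. It defines the operator $R_qz=qz/\mu$. Landweber's filter is $1-(1-a\mu^2)^m$ with $0<a\le\|K\|^{-2}$. The iterated fractional weighted Tikhonov filter of \cite{PW} is
\begin{equation}\label{eq:PW}
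1-\left[1-\left(\frac{\mu^2}{\mu^2+\alpha(1-\mu^2/\|K\|^2)^l}\right)^{r}\right]^m,
\qquad \alpha>0,\ l\ge0,\ r\ge\tfrac12,\ m\ge1 .
\end{equation}
The case $l=0$, $r=1$ is the iterated Tikhonov method.

\begin{definition}
A \emph{method} is any map $R:Y\to X$. It may depend on $K$ and $\delta$. Its worst-case errors at $x$ and on a nonempty set $M\subset X$ are
\[
\Delta(R,x,\delta)=\sup_{\|z-Kx\|\le\delta}\|Rz-x\|,\qquad
\Delta(R,M,\delta)=\sup_{x\in M}\Delta(R,x,\delta).
\]
We call $R$ \emph{exact at zero} if $\Delta(R,0,\delta)=0$, that is, if $Rz=0$ for $\|z\|\le\delta$.
\end{definition}

\begin{definition}
Let $S(x)=\{\chi(K^*K)x:\ \chi\text{ Borel},\ |\chi|\le1\}$. A nonempty set $M$ is \emph{solid} if $S(x)\subset M$ for all $x\in M$. We put
\[
\omega(M,\delta)=\sup\{\|h\|:h\in M,\ \|Kh\|\le\delta\},\qquad
\omega(x,\delta)=\omega(S(x),\delta).
\]
\end{definition}

Every spectral source set $\{\varphi(K^*K)v:\|v\|\le E\}$, with $\varphi$ bounded and Borel, is solid. So are the sets $S(x)$, the spectral decay classes of \cite{HW}, weighted $\ell^p$ balls in a singular basis, and all unions and intersections of solid sets. For
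\[
X_{\sigma,E}=\{(K^*K)^{\sigma/2}v:\|v\|\le E\},\qquad \sigma,E>0,
\]
H\"older's inequality gives the classical estimate
\begin{equation}\label{eq:holder}
\omega(X_{\sigma,E},\delta)\le\delta^{\frac{\sigma}{\sigma+1}}E^{\frac1{\sigma+1}} .
\end{equation}
Equality holds if $(\delta/E)^{2/(\sigma+1)}\in\spec(K^*K)$, as one sees by concentrating $h$ where $\lambda$ is close to this number. A family of methods $R_\delta$ is \emph{of optimal order} on $X_{\sigma,E}$ if $\Delta(R_\delta,X_{\sigma,E},\delta)\le c\,\delta^{\sigma/(\sigma+1)}E^{1/(\sigma+1)}$ for small $\delta$. A method that satisfies this inequality for all $E$ with one constant $c$ is necessarily exact at zero.

For $t\ge0$ put
\[
b_t(x)=\int(1-t\lambda)_+\,x^2=\|(I-tK^*K)_+^{1/2}x\|^2 .
\]

\begin{lemma}\label{lem:dual}
For all $x\in X$ and $\delta>0$,
\begin{equation}\label{eq:dual}
\omega(x,\delta)^2=\min_{t\ge0}\,\{t\delta^2+b_t(x)\}.
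\end{equation}
The supremum defining $\omega(x,\delta)$ is attained at an element $h=\chi x$ with $0\le\chi\le1$ and $\|Kh\|=\min\{\delta,\|Kx\|\}$.
\end{lemma}

\begin{proof}
Every $h\in S(x)$ satisfies
\begin{equation}\label{eq:pt}
h^2\le t\lambda h^2+(1-t\lambda)_+x^2 .
\end{equation}
Integration gives $\omega(x,\delta)^2\le t\delta^2+b_t(x)$. If $\|Kx\|\le\delta$, equality holds with $h=x$ and $t=0$. Otherwise let $\lambda_0>0$ be the least number with $\int_{\lambda\le\lambda_0}\lambda x^2\ge\delta^2$. Then $\int_{\lambda<\lambda_0}\lambda x^2\le\delta^2$. Let $\chi=1$ for $\lambda<\lambda_0$ and $\chi=0$ for $\lambda>\lambda_0$, and choose $\chi(\lambda_0)\in[0,1]$ so that $h=\chi x$ has $\|Kh\|=\delta$. For this $h$ and $t=1/\lambda_0$, \eqref{eq:pt} is an equality.
\end{proof}

Since $b_t(x)\to0$ as $t\to\infty$, we have $\omega(x,\delta)\to0$ as $\delta\to0$ for every $x$.

\section{Optimal weighted Tikhonov regularization method}\label{sec3}

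In this section we first find the best filter for a given solution. We then choose its parameter from the data and show that the resulting bound cannot be improved.

\subsection{The best filter}
For a bounded weight $w=w(\mu)\ge0$ with $\lambda+\alpha w$ bounded away from zero, the functional
\begin{equation}\label{eq:functional}
u\mapsto\|Ku-z\|^2+\alpha\int wu^2
\end{equation}
is minimized by $R_qz$ with $q=\lambda/(\lambda+\alpha w)$. Its minimum value is $\int(1-q)z^2$.

\begin{lemma}\label{lem:basic}
Let $\alpha>0$, let $w\ge(1-\lambda/\alpha)_+$ be bounded, and let $q=\lambda/(\lambda+\alpha w)$. If $\|z-Kx\|\le\delta$, then
\[
\|R_qz-x\|^2\le\frac1\alpha\Big(\delta^2-\int(1-q)z^2\Big)+\int wx^2 .
\]
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
(\lambda+\alpha w)(R_qz-x)^2+(1-q)z^2=(z-\mu x)^2+\alpha wx^2 .
\]
Integrate, and use $\lambda+\alpha w\ge\alpha$.
\end{proof}

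The smallest admissible weight, $w=(1-t\lambda)_+$ with $t=1/\alpha$, gives the filter
\[
q_t(\mu)=\min\{1,t\mu^2\}.
\]
We include $q_0=0$ in this family.

\begin{theorem}\label{thm:filter}
Let $x\in X$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Every filter $q$ satisfies $\Delta(R_q,x,\delta)\ge\omega(x,\delta)$. Equality holds for $q=q_t$ if $t$ attains the minimum in \eqref{eq:dual}.
\item[(b)] Let $\|Kx\|>\delta$, and let $h$ be the element constructed in Lemma~\ref{lem:dual}. If $\Delta(R_q,x,\delta)=\omega(x,\delta)$, then $q=1$ on $\{h\ne x\}$, and there is $\kappa\ge0$ with $q=q_\kappa$ on $\{x\ne0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:basic} gives $\Delta(R_{q_t},x,\delta)^2\le t\delta^2+b_t(x)$ for $t>0$, and this is trivial for $t=0$. It remains to prove the lower bound.

Take $h=\chi x$ from Lemma~\ref{lem:dual}. Define the noise by $\eta_0=-\mu h$ where $0\le q\le1$, and $\eta_0=\mu h$ elsewhere. The error $(1-q)x-q\eta_0/\mu$ has modulus $(|1-q|+|q|\chi)|x|$. Moreover,
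\begin{equation}\label{eq:gap}
|1-q|+|q|\chi-\chi=(1-\chi)|1-q|+\chi\,(|1-q|+|q|-1)\ge0 .
\end{equation}
So the norm of the error is at least $\|h\|=\omega(x,\delta)$.

(b) Now \eqref{eq:gap} is an equality on $\{x\ne0\}$. On this set $0\le q\le1$, and $q=1$ where $\chi<1$. Hence $\eta_0=-\mu h$, and the error equals $h$.

Let $G$ be multiplication by $q/\mu$. The vector $\eta_0$ maximizes $\psi(\eta)=\|(1-q)x-G\eta\|^2$ on the sphere $\|\eta\|=\delta$. The gradient $-2Gh$ is therefore parallel to $\eta_0$, so $Gh=\kappa\mu h$ for some real $\kappa$. Thus $q=\kappa\lambda\le1$ on $\{h\ne0\}$.

If $\eta_0+v$ lies on the sphere, then $2(\eta_0,v)=-\|v\|^2$ and
\[
0\ge\psi(\eta_0+v)-\psi(\eta_0)=\|Gv\|^2+2\kappa(\eta_0,v)=\|Gv\|^2-\kappa\|v\|^2 .
\]
Every $v$ not orthogonal to $\eta_0$ has a nonzero multiple of this kind. By density, $\|G\|^2\le\kappa$. On $\{x\ne0,\ h=0\}$ we have $q=1$, and therefore $\kappa\lambda\ge1$. This proves $q=q_\kappa$ on $\{x\ne0\}$.
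\end{proof}

The Landweber filter and the filters \eqref{eq:PW} are less than $1$ for $\mu<\|K\|$. By (b), each of them is strictly worse than the best $q_t$ as soon as $\int_{\mu<\|K\|}\lambda x^2>\delta^2$.

\begin{remark}\label{rem:cg}
If $K^*K$ has no eigenvalues, the lower bound in (a) also holds for filters that depend on the data. This covers all parameter choice rules, and conjugate gradients started at zero. Indeed, $\chi$ can then be taken with values in $\{0,1\}$. The admissible data $z=K(x-h)$ vanish on $\{\chi=1\}$, so every filtered solution vanishes there, and its error is at least $\|h\|$.
\end{remark}

\subsection{The parameter choice}
The best parameter in Theorem~\ref{thm:filter} depends on $x$. We now choose it from the data. The analysis covers a band of filters, whose upper edge is $q_t$.

\begin{definition}\label{def:method}
Let $\vartheta\ge0$, and let $f$ be a continuous function on $[0,\infty)$ with
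\begin{equation}\label{eq:band}
\frac{s}{s+(1-s/2)_++\vartheta}\le f(s)\le\min\{1,s\}.
\end{equation}
Let $x_\alpha=R_qz$ with $q=f(\lambda/\alpha)$, and put
\[
\Phi(\alpha)=(z-Kx_\alpha,z)=\int(1-q)z^2 .
\]
Set $R^*z=0$ if $\|z\|\le\delta$. Otherwise set $R^*z=x_\alpha$, where $\alpha>0$ is any solution of
\begin{equation}\label{eq:rule}
\Phi(\alpha)=\delta^2 .
\end{equation}
\end{definition}

By dominated convergence, $\Phi$ is continuous, $\Phi(0+)=0$ and $\Phi(\infty)=\|z\|^2$. So \eqref{eq:rule} has a solution. The rule sets the minimum of \eqref{eq:functional} equal to $\delta^2$. For a fixed penalty this is the classical damped discrepancy principle \cite{Mo}. Here the weight moves with $\alpha$.

\begin{example}\label{ex:filters}
(i) The function $f(s)=\min\{1,s\}$ satisfies \eqref{eq:band} with $\vartheta=0$. For compact $K$, only the singular triples with $\mu_j^2>\alpha$ are needed. With $z_\alpha=z-\sum_{\mu_j^2>\alpha}(z,y_j)y_j$,
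\[
x_\alpha=\sum_{\mu_j^2>\alpha}\frac{(z,y_j)}{\mu_j}x_j+\frac{K^*z_\alpha}{\alpha},\qquad
\Phi(\alpha)=\|z_\alpha\|^2-\frac{\|K^*z_\alpha\|^2}{\alpha}.
\]

(ii) Take the iteration of \cite{PW} with $l=r=1$ and parameter $m\alpha$, and replace its weight $I-K^*K/\|K\|^2$ by $W=(I-K^*K/(2\alpha))_+$:
\[
x^0=0,\qquad (K^*K+m\alpha W)x^k=K^*z+m\alpha Wx^{k-1},\quad k=1,\dots,m .
\]
The filter of $x^m$ satisfies \eqref{eq:band} with $\vartheta=0$ for every $m\ge1$. Indeed, $f(s)=1$ for $s\ge2$. For $s<2$ and $p=2s/(2-s)$, we have $1-f(s)=(1+p/m)^{-m}$, which lies between $e^{-p}$ and $(1+p)^{-1}$. The second of these bounds is the left inequality in \eqref{eq:band}. The first gives the right inequality, because $\log\frac1{1-s}=\log\frac{1+p/2}{1-p/2}\ge p$ for $s<1$.

(iii) For an integer $N\ge3$, let $f(s)=s/(s+w(s))$ with
\[
w(s)=\frac{(1-s/2)^2}{1+(2s/3)^N}.
\]
For $s\le1$ we have $(1-s)(2s/3)^N\le s^2/4$, so $w\ge1-s$. Also $w\le1-s/2$ for $s\le2$, and $w\le(3/4)^N$ for $s>2$. Thus \eqref{eq:band} holds with $\vartheta=(3/4)^N$. This filter is rational, so each $x_\alpha$ can be computed from $N+1$ linear systems with complex shifts, without a singular value decomposition.
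\end{example}

The following is our main estimate.

\begin{theorem}\label{thm:main}
The method of Definition~\ref{def:method} satisfies
\[
\Delta(R^*,x,\delta)^2\le\omega(x,2\delta)^2+\vartheta\|x\|^2
\]
for all $x\in X$ and $\delta>0$. In particular, if $\vartheta=0$, then
\[
\Delta(R^*,x,\delta)\le\omega(x,2\delta)=\min_q\Delta(R_q,x,2\delta).
\]
\end{theorem}

\begin{proof}
Let $z=Kx+\eta$ with $\|\eta\|\le\delta$. If $\|z\|\le\delta$, then $\|Kx\|\le2\delta$ and the error is $\|x\|=\omega(x,2\delta)$. Otherwise let $\alpha$ solve \eqref{eq:rule}. By Lemma~\ref{lem:dual} it suffices to show that
\begin{equation}\label{eq:goal}
\|x_\alpha-x\|^2\le4t\delta^2+b_t(x)+\vartheta\|x\|^2\qquad\text{for every }t\ge0 .
\end{equation}

\emph{Case 1: $t\le1/(2\alpha)$.} Put $w=\lambda(1-q)/(\alpha q)$, so that $q=\lambda/(\lambda+\alpha w)$. By \eqref{eq:band},
\[
(1-\lambda/\alpha)_+\le w\le\big(1-\lambda/(2\alpha)\big)_++\vartheta\le(1-t\lambda)_++\vartheta .
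\]
Lemma~\ref{lem:basic} and \eqref{eq:rule} give $\|x_\alpha-x\|^2\le\int wx^2\le b_t(x)+\vartheta\|x\|^2$.

\emph{Case 2: $t>1/(2\alpha)$.} Put $u=t\lambda>0$ and $\rho=(1-q)z$. Then $0\le q\le\min\{1,2u\}$, and
\[
\mu(x-x_\alpha)=\rho-\eta,\qquad \mu x=z-\eta .
\]
We claim that, pointwise,
\begin{equation}\label{eq:key}
(\rho-\eta)^2\le(1-u)_+(z-\eta)^2+2u(\rho^2+\eta^2).
\end{equation}
This is clear where $u\ge1$. Where $u<1$, put $v=\rho+\eta$. We have
\[
2(\rho^2+\eta^2)=v^2+(\rho-\eta)^2,\qquad
(z-\eta)^2-(\rho-\eta)^2=q(4-3q)z^2-2qzv .
\]
So the right side of \eqref{eq:key} minus the left side equals
\begin{multline*}
uv^2+(1-u)\big(q(4-3q)z^2-2qzv\big)\\
=u\Big(v-\frac{(1-u)q}{u}z\Big)^2+\frac{(1-u)q}{u}\big[(2u-q)+2u(1-q)\big]z^2 ,
\end{multline*}
which is nonnegative. Dividing \eqref{eq:key} by $\lambda$ and integrating, we get
\[
\|x_\alpha-x\|^2\le b_t(x)+2t(\|\rho\|^2+\|\eta\|^2).
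\]
Finally $\|\rho\|^2=\int(1-q)^2z^2\le\Phi(\alpha)=\delta^2$, and \eqref{eq:goal} follows.
\end{proof}

We now compare $R^*$ with arbitrary methods. The lower bounds use the standard two-point argument, whose statistical counterpart is the constrained risk inequality of Brown and Low \cite{BL}.

\begin{theorem}\label{thm:sharp}
Let $R^*$ be the method of Definition~\ref{def:method} with $\vartheta=0$.
\begin{enumerate}
\item[(a)] For every solid set $M$, every $\delta>0$ and every method $R$,
\[
\Delta(R^*,M,\delta)=\omega(M,2\delta)\le\Delta(R,M,\delta)+\Delta(R,0,\delta).
\]
Thus $R^*$ minimizes the worst-case error on all solid sets simultaneously, among the methods that are exact at zero.
\item[(b)] For all $\sigma,E,\delta>0$,
\[
\Delta(R^*,X_{\sigma,E},\delta)\le2^{\frac\sigma{\sigma+1}}\,\delta^{\frac\sigma{\sigma+1}}E^{\frac1{\sigma+1}} .
\]
Suppose that the range of $K$ is not closed. If a family $R_\delta$, not necessarily exact at zero, is of optimal order on some $X_{\sigma',E'}$ with $\sigma'>\sigma$, then
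\[
\limsup_{\delta\to0}\frac{\Delta(R_\delta,X_{\sigma,E},\delta)}{\delta^{\sigma/(\sigma+1)}E^{1/(\sigma+1)}}\ge2^{\frac\sigma{\sigma+1}} .
\]
\item[(c)] For all $x$ and $\delta$, $\Delta(R^*,x,\delta)\le2\min_q\Delta(R_q,x,\delta)$. For each $K$ and $\delta$, no method satisfies this for all $x$ with a constant less than $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $h\in M$ and $\|Kh\|\le2\delta$. The data $z=Kh/2$ are admissible both for $h$ and for $0$. Hence
\begin{equation}\label{eq:two}
\|h\|\le\|Rz-h\|+\|Rz\|\le\Delta(R,h,\delta)+\Delta(R,0,\delta).
\end{equation}
This proves the inequality. Since $R^*$ is exact at zero, it also gives $\Delta(R^*,M,\delta)\ge\omega(M,2\delta)$. The reverse inequality follows from Theorem~\ref{thm:main}, because $S(x)\subset M$ for $x\in M$.

(b) The upper bound follows from (a) and \eqref{eq:holder}. If the range is not closed, there are positive $a_n\in\spec(K^*K)$ with $a_n\to0$. Define $\delta_n$ by $2\delta_n=Ea_n^{(\sigma+1)/2}$. Then \eqref{eq:holder} is an equality at the level $2\delta_n$. Since $0\in X_{\sigma',E'}$, we have $\Delta(R_\delta,0,\delta)=o(\delta^{\sigma/(\sigma+1)})$. Now apply (a) along $\delta_n$.

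(c) If $h\in S(x)$, then $h/2\in S(x)$. So $\omega(x,2\delta)\le2\omega(x,\delta)$, and the inequality follows from Theorems~\ref{thm:filter} and~\ref{thm:main}. Conversely, suppose $\Delta(R,x,\delta)\le C\omega(x,\delta)$ for all $x$. Then $R$ is exact at zero. Given $\epsilon>0$, choose $b>0$ and $x$ supported in $\{b\le\mu\le(1+\epsilon)b\}$ with $\|Kx\|=2\delta$. By \eqref{eq:two},
\[
\frac{2\delta}{(1+\epsilon)b}\le\|x\|\le C\omega(x,\delta)\le\frac{C\delta}{b}.
\]
Hence $C\ge2$.
\end{proof}

When a source set $M$ is known, the minimax error on it is $\omega(M,\delta)$ \cite{MM}. Part (a) thus says that, for methods exact at zero, not knowing the source set costs exactly a doubling of the noise level.

For the classical iterations, (c) fails with every constant.

\begin{proposition}\label{prop:fail}
Suppose that the range of $K$ is not closed, and fix $\delta>0$. Let $R$ be the Landweber method with a fixed step $a$ and any stopping rule, or the method \eqref{eq:PW} with fixed $l,r$ and any rule for choosing $(\alpha,m)$. Then
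\[
\sup_{x\ne0}\ \Delta(R,x,\delta)/\omega(x,\delta)=\infty .
\]
\end{proposition}

\begin{proof}
In both families the filters increase with $\mu$ and take values in $[0,1]$. If a sequence of them tends to $1$ at one point of $(0,\|K\|)$, it tends to $1$ at every such point. This is clear for Landweber's method. For \eqref{eq:PW},
\[
-\log(1-q)=m\,g\Big(\frac{\mu^2}{\alpha(1-\mu^2/\|K\|^2)^l}\Big),\qquad
g(v)=-\log\Big(1-\frac{v^r}{(1+v)^r}\Big).
\]
Here $g(v)\sim v^r$ as $v\to0$ and $g(v)\sim\log v$ as $v\to\infty$. So $\inf_v g(\beta v)/g(v)>0$ for each $\beta>0$, which gives the claim.

Since the range is not closed, there are $0<b<c<\|K\|$ and $x_0\ne0$ supported in $\{b\le\mu\le c\}$. There is also $\eta$ supported in $\{\mu<b\}$ with $\|\eta\|=\delta$ and $\eta/\mu\notin L^2$. For $x=nx_0$ we have $\omega(x,\delta)\le\delta/b$. If $q^{(n)}$ is the filter selected for the data $Kx+\eta$, the squared error is
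\[
n^2\|(1-q^{(n)})x_0\|^2+\|q^{(n)}\eta/\mu\|^2 .
\]
Suppose this is bounded in $n$. Then $q^{(n)}(c)\to1$, so $q^{(n)}\to1$ on $(0,\|K\|)$. By Fatou's lemma the second term tends to infinity, a contradiction.
\end{proof}

\subsection{The attainable oracle inequalities}
One may accept an error $\varepsilon$ at $x=0$ in order to gain accuracy elsewhere. The next theorem gives the exact trade-off for bounds of the type \eqref{eq:goal}.

\begin{theorem}\label{thm:frontier}
Fix $\delta>0$. Let $T$ be a nonempty subset of $\{0\}\cup\{t>0:1/t\in\spec(K^*K)\}$. Let $\gamma:T\to[0,\infty)$ and $\varepsilon=\inf_T\gamma$. There is a method $R$ with
\begin{equation}\label{eq:oracle}
\Delta(R,x,\delta)^2\le\inf_{t\in T}\{\gamma(t)^2+b_t(x)\}\qquad\text{for all }x\in X
\end{equation}
if and only if $\gamma(t)+\varepsilon\ge2\delta\sqrt t$ for all $t\in T$.

In that case one may take $f(s)=\min\{1,s\}$, with the rule of Definition~\ref{def:method} if $\varepsilon=0$, and with the rule
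\begin{equation}\label{eq:rule2}
\Phi(\alpha)+\alpha\varepsilon^2=\delta^2
\end{equation}
for all data if $\varepsilon>0$. This method satisfies
\begin{equation}\label{eq:front}
\Delta(R,x,\delta)^2\le\max\{\varepsilon,\,2\delta\sqrt t-\varepsilon\}^2+b_t(x)\qquad\text{for all }x\in X,\ t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.} From \eqref{eq:oracle}, $\Delta(R,0,\delta)\le\varepsilon$. Let $t\in T$ be positive. Choose $h_n$ supported in $\{|\lambda-1/t|<1/n\}$ with $\|Kh_n\|=2\delta$. Then $\|h_n\|\to2\delta\sqrt t$ and $b_t(h_n)\to0$. So \eqref{eq:two} gives $2\delta\sqrt t\le\gamma(t)+\varepsilon$.

\emph{Sufficiency.} It is enough to prove \eqref{eq:front}. For $\varepsilon=0$ it follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}. Let $\varepsilon>0$. The left side of \eqref{eq:rule2} increases continuously from $0$ to $\infty$, so there is a root $\alpha$. Put $\tau=1/\alpha$ and $w=(1-\tau\lambda)_+=1-q$. For $t\le\tau$, Lemma~\ref{lem:basic} gives
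\[
\|x_\alpha-x\|^2\le\varepsilon^2+b_\tau(x)\le\varepsilon^2+b_t(x).
\]
For $t>\tau$ we claim that
\begin{equation}\label{eq:key2}
(x_\alpha-x)^2\le(1-t\lambda)_+x^2+\big(\sqrt t\,|\eta|+\sqrt{(t-\tau)w}\,|z|\big)^2 .
\end{equation}
Where $t\lambda\ge1$, we have $tw\le t-\tau$. Then \eqref{eq:key2} follows from
\[
|x_\alpha-x|=|\eta-wz|/\mu\le\sqrt t\,(|\eta|+w|z|).
\]
Where $t\lambda<1$, we have $x_\alpha=\tau\mu z$ and $\mu x=z-\eta$, so
\[
(x_\alpha-x)^2-(1-t\lambda)x^2=t\eta^2-2(t-\tau)z\eta+(t-\tau-\tau w)z^2 .
\]
On this set $t-\tau\le tw$. Hence $t-\tau\le\sqrt{t(t-\tau)w}$ and $t-\tau-\tau w\le(t-\tau)w$, which proves \eqref{eq:key2}.

By Minkowski's inequality,
\[
\|x_\alpha-x\|^2\le b_t(x)+\big(\delta\sqrt t+\sqrt{(t-\tau)\Phi(\alpha)}\big)^2 .
\]
By \eqref{eq:rule2}, $\varepsilon\le\delta\sqrt\tau<\delta\sqrt t$ and
\[
(t-\tau)\Phi(\alpha)=(t-\tau)(\delta^2-\varepsilon^2/\tau)
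=(\delta\sqrt t-\varepsilon)^2-\big(\delta\sqrt\tau-\varepsilon\sqrt{t/\tau}\big)^2 .
\]
So $\sqrt{(t-\tau)\Phi(\alpha)}\le\delta\sqrt t-\varepsilon$, and \eqref{eq:front} follows.
\end{proof}

\begin{remark}
This lets one use a guess $x\in X_{\sigma,E}$ without relying on it. Put $t_0=\frac{\sigma}{\sigma+1}(E/\delta)^{2/(\sigma+1)}$ and $\varepsilon=\delta\sqrt{t_0}$. If the guess is right, \eqref{eq:front} at $t_0$ bounds the squared error by
\[
t_0\delta^2+E^2\max_{a\ge0}a^\sigma(1-t_0a)=\delta^{\frac{2\sigma}{\sigma+1}}E^{\frac2{\sigma+1}},
\]
which is the optimal a priori bound with constant $1$. For every other $x$, \eqref{eq:front} still bounds the squared error by $\omega(x,2\delta)^2+\varepsilon^2$.
\end{remark}

\subsection{General weights and nonlinear equations}
If one does not ask for an explicit formula, the estimate \eqref{eq:goal} needs neither a linear equation nor commuting weights. It is enough that the weights are ordered. The proof follows the pattern of the usual proof of Kirszbraun's theorem \cite{Ki}. The additional step is the inequality \eqref{eq:pd}.

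\begin{theorem}\label{thm:chain}
Let $C\subset X$ be nonempty, and let $T$ be a nonempty totally ordered set. For $t\in T$, let $c_t\ge0$ and let $W_t$ be a bounded self-adjoint operator, with $W_t\ge W_{t'}\ge0$ for $t\le t'$. Suppose that
\[
\|x-x'\|^2\le c_t+(W_t(x-x'),x-x')\qquad\text{for all }x,x'\in C,\ t\in T .
\]
Then there is a single $\hat x\in X$ with
\[
\|\hat x-x\|^2\le\inf_{t\in T}\{c_t+(W_tx,x)\}\qquad\text{for all }x\in C .
\]
\end{theorem}

\begin{proof}
We must show that a family of closed balls has a common point. They are weakly compact, so it suffices to treat finitely many. Take pairs $(u_k,t_k)\in C\times T$ with $t_1\le\dots\le t_n$. Write $c_k,W_k$ for $c_{t_k},W_{t_k}$, and put $r_k^2=c_k+(W_ku_k,u_k)$.

Let $p$ maximize
\[
H(p)=\sum_kp_k(\|u_k\|^2-r_k^2)-\Big\|\sum_kp_ku_k\Big\|^2
\]
over all probability vectors, and put $\bar u=\sum_kp_ku_k$. The derivative of $H$ at $p$ towards the $k$th vertex is nonpositive. This says that
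\[
\|u_k-\bar u\|^2-r_k^2\le\sum_jp_j\big(\|u_j-\bar u\|^2-r_j^2\big)\qquad(k=1,\dots,n).
\]
It remains to show that the right side is nonpositive.

Apply the hypothesis to $u_j,u_k$ at the index $j\vee k=\max\{j,k\}$. Since $c_{j\vee k}\le c_j+c_k$, and $W_{j\vee k}$ is at most both $W_j$ and $W_k$,
\begin{align*}
\sum_jp_j\|u_j-\bar u\|^2&=\frac12\sum_{j,k}p_jp_k\|u_j-u_k\|^2\\
&\le\sum_jp_jr_j^2-\sum_{j,k}p_jp_k(W_{j\vee k}u_j,u_k).
\end{align*}
Put $W_{n+1}=0$ and $v_i=\sum_{j\le i}p_ju_j$. Since $W_{j\vee k}=\sum_{i\ge j\vee k}(W_i-W_{i+1})$,
\begin{equation}\label{eq:pd}
\sum_{j,k}p_jp_k(W_{j\vee k}u_j,u_k)=\sum_{i=1}^n\big((W_i-W_{i+1})v_i,v_i\big)\ge0 .
\end{equation}
So $\bar u$ lies in all $n$ balls.
\end{proof}

\begin{corollary}\label{cor:nonlinear}
Let $F$ map a set $D\subset X$ into a metric space $(Z,d)$. Suppose that
\[
\|B(x-x')\|\le\varphi\big(d(F(x),F(x'))\big)\qquad\text{for all }x,x'\in D,
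\]
where $B:X\to Y$ is linear, bounded and injective with dense range, and $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. Let $\omega_B$ be $\omega$ with $B$ in place of $K$. Then for each $\delta>0$ there is a map $R:Z\to X$ with
\[
\|Rz-x\|\le\omega_B\big(x,\varphi(2\delta)\big)\qquad\text{whenever }x\in D,\ d(F(x),z)\le\delta .
\]
\end{corollary}

\begin{proof}
Let $C=\{x\in D:d(F(x),z)\le\delta\}$, and put $Rz=0$ if $C$ is empty. For $x,x'\in C$ we have $\|B(x-x')\|\le\varphi(2\delta)$. For $t\ge0$ take $W_t=(I-tB^*B)_+$ and $c_t=t\varphi(2\delta)^2$. Since $I\le tB^*B+W_t$, Theorem~\ref{thm:chain} applies. The admissible points $\hat x$ form a nonempty closed convex set. Let $Rz$ be its element of least norm, and use Lemma~\ref{lem:dual} for $B$.
\end{proof}

For example, let $L\ge I$ be self-adjoint and $B=L^{-a}$ with $a>0$. Then one map $R$ satisfies
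\[
\|Rz-x\|\le\varphi(2\delta)^{\frac p{p+a}}\|L^px\|^{\frac a{p+a}}
\]
for every $p>0$ such that $x$ is in the domain of $L^p$. Rates for Tikhonov regularization under such stability estimates, in a bounded range of $p$, are given by Egger and Hofmann \cite{EH}. The case $F=B=K$, $\varphi(s)=s$ and Theorem~\ref{thm:sharp}(a) show that the bound of the corollary cannot be lowered in general.

\section{An example}\label{sec4}

We evaluate the bounds for the test problem of \cite{PW},
\[
(Kx)(s)=\int_0^\infty e^{-st}x(t)\,dt=\frac2{2s+1},\qquad x(t)=e^{-t/2},
\]
with $X=Y=L^2(0,\infty)$. The Mellin transform
\[
\mathcal Mx(\xi)=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2+i\xi}x(t)\,dt
\]
is isometric, and it turns $K^*K$ into multiplication by $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$. So $K$ is not compact and $K^*K$ has no eigenvalues. For the given solution, $|\mathcal Mx(\xi)|^2=1/\cosh\pi\xi$. The substitution $\sin\phi=1/\cosh\pi\xi$ gives
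\[
(g(K^*K)x,x)=\frac2\pi\int_0^{\pi/2}g(\pi\sin\phi)\,d\phi
\]
for bounded Borel functions $g$.

The element $h$ of Lemma~\ref{lem:dual} corresponds to an interval $0<\phi<\phi_0$. It has $\|h\|^2=2\phi_0/\pi$ and $\|Kh\|=2\sin(\phi_0/2)$. Hence
\[
\omega(x,\delta)^2=\frac4\pi\arcsin\frac\delta2\qquad(0<\delta\le\sqrt2).
\]
The optimal filter is $\min\{1,\mu^2/\alpha\}$ with $\alpha=\pi\sin\phi_0=\pi\delta\sqrt{1-\delta^2/4}$. By Theorem~\ref{thm:main}, the method $R^*$ with $\vartheta=0$ has squared error at most $\frac4\pi\arcsin\delta$ for $\delta\le1/\sqrt2$. Table~\ref{tab} lists rounded values of these formulas.

\begin{table}[ht]
\centering
\caption{Worst-case errors for the Laplace transform of $e^{-t/2}$}\label{tab}
\begin{tabular}{||l|cccc||}
\hline
$\delta$ & $10^{-4}$ & $10^{-3}$ & $10^{-2}$ & $10^{-1}$\\
\hline
Best filter, tuned with $x$ known & 0.0080 & 0.0252 & 0.0798 & 0.2524\\
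Upper bound for $R^*$ & 0.0113 & 0.0357 & 0.1128 & 0.3571\\
\hline
\end{tabular}
\end{table}

By Remark~\ref{rem:cg}, the first row is a lower bound for every filter method, even one chosen from the data. In particular, no choice of $\alpha,l,r,m$ in \eqref{eq:PW} gives a worst-case rate better than $\delta^{1/2}$ for this solution. The values refer to the continuous problem with worst-case noise, so they are not directly comparable with the discretized experiments in \cite{PW}.

\section{Conclusion}\label{sec5}

For linear equations in Hilbert spaces with a known bound on the noise, the weight $(I-K^*K/\alpha)_+$ with its best parameter gives the least worst-case error of all filters, for each solution. With the rule $(z-Kx_\alpha,z)=\delta^2$, it is optimal on every solid set among the methods that are exact at zero. Fractional powers and iteration cannot improve on either statement. Under conditional stability, a method with the corresponding bound exists for nonlinear equations, although we have not given an efficient algorithm for it. All the comparisons concern worst-case errors. For a particular noise vector, or on average under random noise, another filter may do better.

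\end{document}
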